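# Lower Bounds for Sparse Coding of Independent Sums

Claude

*Autonomous unpublished manuscript*

**Abstract** A distribution is evasive if very little of its mass lies near any low dimensional subspace, and such distributions defeat sparse coding. We ask whether evasiveness accumulates when independent sources are added. Suppose the $i$-th source comes within squared distance $a_i$ of any translate of a subspace with probability at most $p$. We show that the sum comes within squared distance $\theta\sum a_i$ with probability at most $p^{1-\theta-o(1)}$. When no source dominates we find the optimal tradeoff: a bound $Cp^\kappa$ holds for $\theta<e^{-1}(1-\kappa)^{-(1-\kappa)/\kappa}$ and fails above this value. In particular, any fraction below $1/e$ of $\sum a_i$ survives with only a constant loss in probability. No density or moment is assumed, and the constants depend neither on the dimension nor on the number of sources.

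## 1 Introduction

Sparse coding represents a random vector $X\in\mathbb R^N$ by $Dy$, where $D$ is an $N\times K$ dictionary and $y$ has at most $s$ nonzero entries. Maurer, Pontil and Baldassarre [14] identified an obstruction to this and related methods. They call $X$ *$(\alpha,\beta,C)$-evasive* if
$$\Pr\{d(X,M)^2\le\alpha_k-t\}\le Ce^{-N\beta t^2}$$
for all subspaces $M$ of dimension $k<N$ and all $t\in(0,\alpha_k)$. When $s\ln K\ll N$, a union bound then keeps the reconstruction error of every dictionary above roughly $\alpha_s$.

Data often arise as a superposition $S=X_1+\dots+X_n$ of independent sources. By Proposition 24.1 of [14], $S$ inherits the parameters of any one source, up to a shift of the index $k$. The other sources contribute nothing to that bound. For Gaussian sources, however, both $\alpha_k$ and $\beta^{-1/2}$ are proportional to the variance, so they add. *Does evasiveness add for arbitrary independent sources?*

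Additivity of covariances does not answer this, because the union bound needs exponentially small probabilities. It is convenient to consider one subspace and one probability level at a time.

**Definition 1** Let $a>0$ and $0<p<1$. A random vector $X$ *$(a,p)$-evades* a subspace $M$ if $\Pr\{d(X,M+z)^2<a\}\le p$ for every $z\in\mathbb R^N$.

In the next three statements $X_1,\dots,X_n$ are independent, $X_i$ $(a_i,p)$-evades $M$, and
$$S=\sum_iX_i,\qquad a=\sum_ia_i,\qquad L=\ln(1/p).$$
Our first result says that almost all of $a$ survives.

**Theorem 1** *For every $\theta\in(0,1)$,*
$$\Pr\{d(S,M)^2\le\theta a\}\le p^{1-\theta}e^{3\sqrt L}.$$

Some loss in the exponent is unavoidable as $\theta\to1$. The main result determines it when no source dominates. Put
$$\theta_*(\kappa)=e^{-1}(1-\kappa)^{-(1-\kappa)/\kappa}\quad(0<\kappa<1),\qquad\theta_*(1)=e^{-1}.$$

**Theorem 2** *Let $0<\kappa\le1$.*

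*(i) If $0<\theta<\theta_*(\kappa)$, there is $C_0=C_0(\theta,\kappa)$ such that, whenever $\max_ia_i\le a/C_0$,*
$$\Pr\{d(S,M)^2\le\theta a\}\le C_0\,p^\kappa .$$

*(ii) If $\theta>\theta_*(\kappa)$, no such constant exists, even for $M=\{0\}$ and sources uniform on the unit sphere.*

Since $\theta_*(\kappa)=1-\kappa/2+O(\kappa^2)$, the exponent in Theorem 1 is asymptotically within a factor two of the best possible as $\theta\to1$. The case $\kappa=1$ has a consequence with no restriction on the $a_i$.

**Corollary 1** *There are absolute constants $c_1,C_1>0$ such that $\Pr\{d(S,M)^2\le c_1a\}\le C_1p$.*

In the parameters of [14] the answer to our question is as follows.

**Corollary 2** *Let the $X_i$ be independent and $(\alpha^{(i)},\beta_i,C)$-evasive. Set $\alpha_k=\sum_i\alpha^{(i)}_{k+1}$ and $\beta^{-1/2}=\sum_i\beta_i^{-1/2}$. Then, for subspace dimensions $k\le N-2$:*

*(i) $S$ is $(c_1\alpha,\ \beta/c_1^2,\ C_1C)$-evasive.*

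*(ii) For every $\theta\in(0,1)$, $S$ is $\big(\theta\alpha,\ \frac{1-\theta}{2\theta^2}\beta,\ e^{9/(2-2\theta)}C^{(1-\theta)/2}\big)$-evasive.*

*(iii) If the sources have equal parameters, $\theta<\theta_*(\kappa)$ and $n\ge C_0$, then $S$ is $(\theta\alpha,\ \kappa\beta/\theta^2,\ C_0C^\kappa)$-evasive.*

For $M=\{0\}$ these are inequalities for the Lévy concentration function. The closest earlier result we know is due to Melbourne, Tkocz and Wyczesany [15, Theorem 8]. It gives $\Pr\{\|S\|^2<a\}\le2^{N+7}e^{N/2}p$, which is informative only for $p<e^{-1.19N}$. The probability bounds in both examples of [14] exceed $e^{-0.06N}$.

Bobkov and Chistyakov [4] proved that $\|f\|_\infty^{-2/N}$ is superadditive under convolution of densities, up to the factor $1/e$; see [13] for the best constant in each dimension. That inequality concerns infinitesimal balls, and Theorem 2 with $\kappa=1$ is a counterpart at arbitrary radii. The number $\theta_*(\kappa)$ is also the constant in their Rényi entropy power inequality of order $1/(1-\kappa)$ [5].

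Kesten's inequality [12] contains the concentration of the summands as a factor, but at the radius at which the sum is examined. Changing radii by a covering costs a factor exponential in $N$. Vector versions of the classical inequalities are studied in [1, 11, 16].

We do not decide the endpoint $\theta=\theta_*(\kappa)$, or whether Theorem 2(i) needs the condition on $\max a_i$. The proof uses compactness and gives no numerical value for $C_0$.

## 2 Applications and Examples

Our hypotheses are translation invariant, so the conclusions hold for every translate of $M$. By conditioning, they persist when an arbitrary independent signal is added to $S$. They therefore cover generative models contaminated by several independent noise sources.

### 2.1 K-means Clustering

Let $X_i$ be uniform on a set of $m\ge2$ points with mutual distances at least $2r$. The sets may depend on $i$. Each $X_i$ $(r^2,1/m)$-evades $\{0\}$. Theorem 2 with $\kappa=1$ and $\theta=1/3$ shows that, for $n\ge C_0$ and any centers $d_1,\dots,d_K$,
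$$\Pr\Big\{\min_j\|S-d_j\|^2\le nr^2/3\Big\}\le C_0K/m .$$
The ambient dimension does not enter.

### 2.2 Sparse Coding Methods

Suppose that $X_i$ $(a_i,p)$-evades every subspace of dimension at most $s$. Apply Theorem 1 to the spans of $s$ atoms and take a union bound, as in [14]. For every dictionary, with probability at least $1-\delta$,
$$\min_{\|y\|_0\le s}\|S-Dy\|^2\ \ge\ \Big(1-\frac{s\ln K+3\sqrt L+\ln(1/\delta)}{L}\Big)\sum_ia_i .$$
Thus the lower bounds for the separate sources add asymptotically when $L\to\infty$ and $s\ln K=o(L)$.

By Corollary 1, the error still exceeds $c_1\sum a_i$ with probability at least $1-\delta$ as long as $K^sp\le\delta/C_1$. Up to the constant, this is the whole range in which the union bound applies to a single source.

## 3 Proofs

Projecting onto $M^\perp$ reduces Theorems 1 and 2(i) to $M=\{0\}$. We may also assume that the $X_i$ are bounded: condition them on a large ball and let its radius tend to infinity. Below, $G$ is a standard Gaussian vector independent of everything else, and $\mathrm{KL}$ is relative entropy.

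For bounded $X$, let $I(X,b)$ be the mutual information between $X$ and $\sqrt bX+G$, and let
$$V(X,b)=E\|X-E[X\mid\sqrt bX+G]\|^2.$$
This is nonincreasing in $b$, and by [10]
$$\partial_bI(X,b)=V(X,b)/2.\tag{1}$$
The identity also holds conditionally on side information.

Let $g_b(x)=e^{-b\|x\|^2/2}$. For $X\sim\mu$, $0<\lambda\le1$ and $q=1/(1-\lambda)$, define
$$H_\lambda(X,b)=-\frac1\lambda\ln\frac{\|\mu*g_b\|_q}{\|g_b\|_q}.$$
Then $H_\lambda(cX,b)=H_\lambda(X,c^2b)$ and $Eg_b(X)\le e^{-H_1(X,b)}$.

The sharp Young inequality [3, 7] says that, for $\lambda=\sum\lambda_i\le1$ and the corresponding exponents, the ratio $\|f_1*\dots*f_n\|_q/\prod\|f_i\|_{q_i}$ is maximized by $f_i=g_{b/\lambda_i}$. For independent $X_i$ it gives
$$\lambda H_\lambda\Big(\sum_iX_i,\ b/\lambda\Big)\ge\sum_i\lambda_iH_{\lambda_i}(X_i,\ b/\lambda_i).\tag{2}$$
This use of Young's inequality follows [4, 5]. In particular, for independent copies of $X$ and any fixed signs,
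$$H_\lambda\Big(k^{-1/2}\sum_{i\le k}\pm X_i,\ b\Big)\ge H_{\lambda/k}(X,b).\tag{3}$$

### 3.1 Arbitrary Sources

**Lemma 1** *If $X$ is bounded and $(1,p)$-evades $\{0\}$, and $L\ge9$, then $H_\lambda(X,2L)\ge L-3\sqrt L$ for all $\lambda\in(0,1)$.*

*Proof* We use random tilts of the law $\mu$ of $X$, as in stochastic localization [8]. For a standard Brownian motion $(B_b)$ put
$$e_x=\exp\big(q^{-1/2}\langle x,B_b\rangle-b\|x\|^2/2\big),\qquad Z=\int e_x\,d\mu(x),\qquad F_r(b)=E\int Z^{q-r}e_x^r\,d\mu(x).$$
Then $F_r(0)=1$ and $F_q\equiv1$. A change of variables gives $F_1=e^{-(q-1)H_\lambda(X,b)}$. Let $m$ and $v$ be the mean and total variance of the probability measure $Z^{-1}e_x\,d\mu(x)$. Itô's formula gives
$$F_r'=-\frac{q-r}{2q}\,E\int Z^{q-r}e_x^r\big(r\|x-m\|^2+(q-1)v\big)\,d\mu(x).\tag{4}$$
Let $U$ be the open unit ball around $m$, so that $\mu(U)\le p$. Set $\eta=L^{-1/2}$.

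Suppose first that $\lambda\ge\eta$. Hölder's inequality gives $E\int_UZ^{q-1}e_x\,d\mu\le(pF_1)^\lambda$. Hence
$$F_1'=-\frac{q-1}2E\int Z^{q-1}e_x\|x-m\|^2d\mu\le-\frac{q-1}2\big(F_1-(pF_1)^\lambda\big).$$
So $y=F_1^{1/q}$ satisfies $y'\le-\frac\lambda2(y-p^\lambda)$, and $y(2L)\le2p^\lambda$. This means $H_\lambda(X,2L)\ge L-(\ln2)/\lambda$, which suffices.

If $\lambda<\eta$, take $r=1-\eta$. Hölder's inequality now gives
$$\int_Ue_x^r\,d\mu\le p^\eta Z^r,\qquad F_1\le F_r^{(q-1)/(q-r)}.$$
Dropping the term with $v$ in (4), we obtain $F_r'\le-\frac{r(q-r)}{2q}(F_r-p^\eta F_1)$. Therefore $z=F_r^{\eta/(q-r)}$ satisfies $z'\le-\frac{\eta r}{2q}(z-p^\eta)$, and $z(2L)\le2e^{-\eta rL/q}$. Consequently
$$H_\lambda(X,2L)\ge-\eta^{-1}\ln z(2L)\ge(1-\eta)(1-\lambda)L-\eta^{-1}\ln2\ge L-3\sqrt L.\qquad\square$$

*Proof (of Theorem 1)* The claim is trivial if $n=1$ or $L<9$. Otherwise take $\lambda_i=a_i/a$ and $b=2L/a$ in (2), and apply Lemma 1 to each $X_i/\sqrt{a_i}$. This gives $H_1(S,b)\ge L-3\sqrt L$. Finally, $\Pr\{\|S\|^2\le\theta a\}\le e^{\theta L}Eg_b(S)$. $\square$

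### 3.2 Choosing a Scale

The preceding proof smooths all parts of a distribution by the same amount. For the optimal bound we let the amount depend on the point. For bounded $X\sim\mu$ define
$$f_{x,b}(g)=\ln\int e^{\sqrt b\langle g,u-x\rangle-b\|u-x\|^2/2}d\mu(u),\qquad\iota_x(b)=-Ef_{x,b}(G).$$
Thus $\iota_x(b)\ge0$ is the relative entropy of $\sqrt bx+G$ with respect to $\sqrt bX+G$. If $X'\sim\mu'$, the chain rule and data processing give
$$I(X',b)\le E\iota_{X'}(b)\le I(X',b)+\mathrm{KL}(\mu'\|\mu).\tag{5}$$

**Lemma 2** *For $0<\lambda<1$ and $q=1/(1-\lambda)$:*

*(i) $e^{-(q-1)H_\lambda(X,qb)}\le Ee^{-(q-1)\iota_X(b)}$.*

*(ii) $H_\lambda(X,b/q)\le I(X',b)+\mathrm{KL}(\mu'\|\mu)/\lambda$.*

*Proof* (i) Expand one factor of $(\mu*g_{qb})^q$ as an integral over $x$, and change the variable of integration to $x+G/(q\sqrt b)$. The left side becomes $\int Ee^{(q-1)\tilde f_x(G)}d\mu(x)$, where $\tilde f_x$ is $f_{x,b}$ with its quadratic term multiplied by $q$. Completing a square shows that, for all $g,g'$,
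$$(q-1)\tilde f_x(g)\le(q-1)f_{x,b}(g')+\|g-g'\|^2/2.$$
Now apply the Gaussian infimum convolution inequality [6], which states that $E\exp\big(\inf_{g'}[\psi(g')+\|G-g'\|^2/2]\big)\le e^{E\psi(G)}$ for Lipschitz $\psi$.

(ii) Let $Y=X'+G/\sqrt b$, and abbreviate $F=\mu*g_{b/q}$ and $I=I(X',b)$. The differential entropy of $Y$ is $h(Y)=I+\frac N2\ln(2\pi e/b)$. Jensen's inequality, applied to the law of $Y$ and to the law of $X'$ given $Y$, gives
$$\ln\int F^q\ge qE\ln F(Y)+h(Y),\qquad E\ln F(Y)\ge-\frac N{2q}-I-\mathrm{KL}(\mu'\|\mu).$$
Subtract $\ln\int g_{b/q}^q=\frac N2\ln(2\pi/b)$ and divide by $1-q$. $\square$

Fix $0<\varepsilon\le1/5$ and assume $L\ge1$. Define
$$T=\{2L(1+\varepsilon)^{-j}:j=0,1,\dots\}\cap[1,\infty),\qquad\text{so that}\quad\sum_{\tau\in T}\frac1\tau\le\frac2\varepsilon.$$
The *scale* $\tau(x)$ is the largest maximizer over $T$ of $\iota_x(\tau)-(1-\varepsilon)\tau/2$. Put
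$$\Delta(x)=L-\varepsilon\tau(x)-\iota_x(\tau(x)).$$

**Lemma 3** *If $X$ $(1,p)$-evades $\{0\}$, then $Ee^{\Delta(X)/2}\le C_\varepsilon$, where $C_\varepsilon\ge e$ depends only on $\varepsilon$.*

*Proof* If $\tau(x)=2L$, comparison with the least element of $T$ gives $\Delta(x)\le1$. Consider then a point with $\tau(x)=\tau<2L$ and $\Delta(x)\ge t$.

Let $m$ be the posterior mean, under the prior $\mu$, at the observation $\sqrt bx+G$. Differentiation gives
$$\nabla f_{x,b}(G)=\sqrt b(m-x),\qquad\iota_x'(b)=\tfrac12E\|m-x\|^2.$$
Choose $b$ uniformly at random in $[\tau,(1+\varepsilon)\tau]$. Since $\tau$ is a maximizer, $E\|m-x\|^2\le1-\varepsilon$ and $\iota_x(b)\le\iota_x(\tau)+\varepsilon\tau/2$. The Gaussian Poincaré inequality yields $E(f_{x,b}(G)+\iota_x(b))^2\le\tau$. By the inequalities of Markov and Chebyshev, the event
$$\|m-x\|<1,\qquad-f_{x,b}(G)\le L-t-\varepsilon\tau/2+\sqrt{2\tau/\varepsilon}\tag{6}$$
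has probability at least $\varepsilon/2$.

Now let $x$ be random with law $\mu$. Given $b$ and the observation, $m$ is fixed and $x$ has density $e^{-f_{x,b}(G)}$ with respect to $\mu$. The open unit ball around $m$ has $\mu$-measure at most $e^{-L}$. Bounding the probability of (6) from above in this way, we find
$$\Pr\{\tau(X)=\tau,\ \Delta(X)\ge t\}\le\frac2\varepsilon\exp\big(-t-\varepsilon\tau/2+\sqrt{2\tau/\varepsilon}\big).$$
Summing over $T$ gives $\Pr\{\Delta(X)\ge t\}=O_\varepsilon(e^{-t})$ for $t>1$. $\square$

### 3.3 Nearly Independent Sums

Fix $\kappa\in(0,1]$ and write $\theta_*=\theta_*(\kappa)$. Terms multiplied by $1-\kappa$ are omitted when $\kappa=1$.

**Lemma 4** *There is $R>1$ such that, for all $\gamma\in[0,1]$,*
$$\int_1^R\frac{db}{1-\gamma+\gamma b}+(1-\kappa)\int_0^1\frac{db}{1-\gamma+\gamma b}\ge\theta_*R.$$

*Proof* It suffices to show, for $0<\gamma<1$, that
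$$f(\gamma)=\ln(1+(R-1)\gamma)-(1-\kappa)\ln(1-\gamma)-\theta_*R\gamma\ge0.$$
For $\kappa=1$ take $R=e$. Then $f$ is concave and vanishes at $0$ and $1$.

For $\kappa<1$ we have $1-\kappa<\theta_*<1$. Set $\gamma_*=1-(1-\kappa)/\theta_*$ and $R=\kappa/(\theta_*\gamma_*)$. Then $1+(R-1)\gamma_*=1/\theta_*$, so $R>1$, and $f(0)=f(\gamma_*)=f'(\gamma_*)=0$. By Rolle's theorem, the strictly convex function $f'$ has a second zero in $(0,\gamma_*)$. Its signs are therefore $+,-,+$, and $f\ge0$. $\square$

For an isotropic Gaussian vector, $1/V(X,b)$ is affine in $b$. The next proof shows that for long, nearly independent sums it becomes concave in the limit, however large the dimension. We rotate two copies of a partial sum, as in the doubling argument of [9], and use the estimation inequality of [17] with an error term for dependence. Write $S_j=2^{-j/2}(X_1+\dots+X_{2^j})$.

**Lemma 5** *For every $c>0$ there are $J\ge1$ and $\eta\in(0,1)$, depending only on $c$ and $\kappa$, with the following property. Let $\tau>0$, and let $X_1,\dots,X_{2^J}$ be bounded and exchangeable. Suppose that the mutual information between the two halves of the sequence is at most $\eta\tau$, and that $V(X_1,(1-\eta)\tau)\ge1-\eta$. Then*
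$$I(S_J,R\tau)-\kappa I(S_J,(1+\eta)\tau)\ge(\theta_*R/2-c)\tau.$$

*Proof* Otherwise there is a counterexample for every large $J$ with $\eta=J^{-4}$. Put $V_j(b)=V(S_j,b\tau)$, suppressing the dependence on $J$. By (1),
$$\int_{1+\eta}^RV_J+(1-\kappa)\int_0^{1+\eta}V_J<\theta_*R-2c.\tag{7}$$

*Step 1: two blocks.* For $j<J$, let $S_j'$ be the normalized sum of the next $2^j$ variables. For a positive semidefinite $2\times2$ matrix $B$, observe $(\tau B)^{1/2}(S_j,S_j')^\top$ in standard Gaussian noise. Let $Q_j(B)$ be the $2\times2$ Gram matrix, in $L^2$, of the errors of the conditional expectations of $S_j$ and $S_j'$. If $B\preceq B'$, the first observation can be simulated from the second, so $Q_j(B)\succeq Q_j(B')$.

Let $\rho_j(b)\ge0$ be the decrease in $V_j(b)$ when $S_j'$ is revealed. By (1) and the chain rule,
$$\int_0^\infty\rho_j\le\frac2\tau I(S_j;S_j')\le2\eta.$$
The matrix $Q=Q_j(\operatorname{diag}(b_1,b_2))$ satisfies
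$$V_j(b_i)-\rho_j(b_i)\le Q_{ii}\le V_j(b_i),\qquad Q_{12}^2\le\rho_j(b_1)V_j(b_2).\tag{8}$$
For the last bound, condition the first error on $S_j'$ and both observations. This conditional expectation has squared norm at most $\rho_j(b_1)$, and the second error is a function of the conditioning variables.

Put $e_\pm=(1,\pm1)^\top/\sqrt2$. Then $V_{j+1}(b)\ge e_+^\top Q_j(b\,\mathrm{Id})e_+$, and (8) gives the first of the inequalities
$$\sqrt{V_{j+1}}\ge\sqrt{V_j}-2\sqrt{\rho_j},\qquad V_{j+1}(2b)\ge\tfrac12\big(V_j(b)-\rho_j(b)\big).\tag{9}$$
The second follows by revealing $S_j'$.

*Step 2: a limit.* The $L^2(0,\infty)$ norm of $\sum_{j<J}\sqrt{\rho_j}$ is at most $J\sqrt{2\eta}\to0$. Pass to a subsequence along which this sum tends to zero almost everywhere. By Helly's theorem we may also assume that, for every fixed $j$, $V_j$ converges pointwise to a nonincreasing function $v_j$ with values in $[0,\infty]$. Let $v=\sup_jv_j$. By (9), almost everywhere,
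$$v_j\uparrow v\le\liminf_JV_J,\qquad v(2b)\ge v(b)/2.\tag{10}$$
The hypothesis gives $v\ge1$ on $(0,1)$, and (7) gives $v<\infty$ on $(R,\infty)$. Hence (10) and monotonicity imply $0<v<\infty$ on $(0,\infty)$.

Let $j=j(J)<J$ tend to infinity so slowly that $V_j$ and $V_{j+1}$ both tend to $v$ in $L^1_{\rm loc}(0,\infty)$. Being monotone, they are locally uniformly bounded and converge at continuity points of $v$. Call such a point *regular* if also $\rho_j\to0$ there. Almost every point is regular. By (8), for regular $b_1,b_2$,
$$Q_j(\operatorname{diag}(b_1,b_2))\to\operatorname{diag}(v(b_1),v(b_2)).\tag{11}$$

*Step 3: concavity of $h=1/v$.* Let $B(x,y)=xe_+e_+^\top+ye_-e_-^\top$. Write $Q_{++},Q_{+-},Q_{--}$ for the entries of $Q_j(B(x,y))$ in the basis $e_\pm$. For regular $x$ and $0<y\le x$,
$$Q_{++}(x,x)\le Q_{++}(x,y)\le V_{j+1}(x),$$
so $Q_{++}(x,y)\to v(x)$. The matrix $Q_j(B(x,y))-Q_j(B(x,x))$ is bounded and positive semidefinite, and its $++$ entry tends to zero. With (11), this gives $Q_{+-}(x,y)\to0$.

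By (1), the mutual information of the observation with matrix $B(x,y)$ has gradient $\frac\tau2(Q_{++},Q_{--})$. Let $y<y'<x$. Integrate from $(y,y)$ to $(x,y')$, once through $(x,y)$ and once through $(y',y')$:
$$\int_y^xQ_{++}(u,y)\,du+\int_y^{y'}Q_{--}(x,u)\,du=\int_y^{y'}\operatorname{tr}Q_j(u\,\mathrm{Id})\,du+\int_{y'}^xQ_{++}(u,y')\,du.$$
Bounded convergence gives $\int_y^{y'}Q_{--}(x,u)\,du\to\int_y^{y'}v$. By monotonicity, $\liminf Q_{--}(x,y)\ge v(y')$.

Take regular $b_1,b_2$ and $(b_1+b_2)/2<y<y'$. For large regular $x$ we have $\operatorname{diag}(b_1,b_2)\preceq B(x,y)$. Evaluate the resulting inequality between error matrices on the vector $(h(b_1),-h(b_2))^\top$. In the limit,
$$h(b_1)+h(b_2)\ge\tfrac12\big(h(b_1)+h(b_2)\big)^2v(y').$$
That is, $h(y')\ge(h(b_1)+h(b_2))/2$. The right-continuous version of the nondecreasing function $h$ is thus midpoint concave. It is therefore concave and continuous, and equals $h$.

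Since $h>0$ and $h(1)\le1$, a supporting line at $1$ has slope $\gamma\in[0,1]$. Hence $v(b)\ge1/(1-\gamma+\gamma b)$ for all $b>0$. Now (10), Fatou's lemma and Lemma 4 contradict (7). $\square$

### 3.4 The Optimal Tradeoff

We first treat a single source at a single scale.

**Proposition 1** *Let $0<\theta<\theta_*$. There are $\varepsilon\in(0,1/5]$, $c>0$ and $R',C>1$, depending only on $\theta$ and $\kappa$, with the following property. Let $X$ be bounded and $(1,p)$-evade $\{0\}$, with $L\ge1$. Let $w=\Pr\{\tau(X)=\tau\}>0$, and let $\varphi$ be the characteristic function of $X$ conditioned on $\tau(X)=\tau$. Then for all real $\ell\ge C$ and $b\ge R'\tau/\ell$,*
$$E|\varphi(\sqrt bG)|^\ell\le Cw^{-C}p^\kappa e^{-(\theta R'/2+c)\tau}.$$

*Proof* Choose $R'>R$ with $\theta R'<\theta_*R$, and set $c=(\theta_*R-\theta R')/6$. Take $J,\eta$ from Lemma 5, and put
$$k=2^J,\qquad\varepsilon=\min\Big\{\frac15,\frac\eta9,\frac c4,\frac{R-1}3\Big\},\qquad\omega=\ln(C_\varepsilon/w).$$
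Let $\mu$ be the law of $X$, and let $Y$ have the conditional law $\nu$. Since $\nu\le\mu/w$, the function $\iota$ formed with $\nu$ is at least the one formed with $\mu$, minus $\ln(1/w)$. Lemma 2(i), Jensen's inequality and Lemma 3 give
$$H_\lambda\big(Y,\tau/(1-\lambda)\big)\ge L-\varepsilon\tau-3\omega\qquad(0<\lambda\le1/3).\tag{12}$$

Let $r$ be the largest even integer with $rk\le\ell$, and let $q=r/(r-1)$. By increasing $C$ we can make $r$ as large as needed and ensure $brk\ge qR\tau$. Let $W$ be $k^{-1/2}$ times a sum of $k$ independent copies of $Y$. Let $U$ be $r^{-1/2}$ times an alternating sum of $r$ independent copies of $W$. The characteristic function of $\sqrt{rk}\,U$ is $|\varphi|^{rk}$, so
$$E|\varphi(\sqrt bG)|^\ell\le Eg_{brk}(U)\le Eg_{qR\tau}(U).\tag{13}$$
By (3) and (12) with $\lambda=1/(rk)$, the right side is at most $pe^{\varepsilon\tau+3\omega}$. If $\tau<\omega/\varepsilon^2$, this already proves the claim for a suitable $C$.

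Assume from now on that $\omega\le\varepsilon^2\tau$. Then $\tau\ge25$, so $\tau_-=\tau/(1+\varepsilon)$ belongs to $T$. By (3), the right side of (13) is at most $e^{-H}$, where $H=H_{1/r}(W,qR\tau)$. It suffices to prove
$$H\ge\kappa L+(\theta_*R/2-2c)\tau,\tag{14}$$
and we may suppose that $H\le L+R\tau$.

Let $\iota^W$ denote $\iota$ formed with the law of $W$. Give $(X_1,\dots,X_k)$ the density proportional to $\exp\big(-\iota^W_{S_J}(R\tau)/(r-1)\big)$ with respect to $\nu^{\otimes k}$. This law is exchangeable. Let $\Gamma$ be its relative entropy with respect to $\nu^{\otimes k}$. Lemma 2(i) and (5) give
$$H\ge E\iota^W_{S_J}(R\tau)+(r-1)\Gamma\ge I(S_J,R\tau)+(r-1)\Gamma.\tag{15}$$
Next, let $\tau_+=\tau/[(1-\varepsilon)(1-\varepsilon/k)]\le(1+3\varepsilon)\tau$. Lemma 2(ii), (3) and (12) give
$$I(S_J,\tau_+)+\Gamma/\varepsilon\ge H_\varepsilon\big(W,\tau/(1-\varepsilon/k)\big)\ge L-4\varepsilon\tau.\tag{16}$$
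Since $\tau_+\le R\tau$, these two inequalities imply $(r-1-1/\varepsilon)\Gamma\le(R+1)\tau$. For large $r$ we obtain $\Gamma\le\varepsilon^2\tau$. In particular, the mutual information between the two halves of the sequence is at most $\eta\tau$.

Almost surely $\tau(X_1)=\tau$, and so $\iota_{X_1}(\tau)-\iota_{X_1}(\tau_-)\ge(1-\varepsilon)(\tau-\tau_-)/2$. The law of $X_1$ has relative entropy at most $\Gamma+\omega$ with respect to $\mu$. Hence (5) gives
$$I(X_1,\tau)-I(X_1,\tau_-)\ge(1-\varepsilon)(\tau-\tau_-)/2-2\varepsilon^2\tau.$$
By (1), $V(X_1,(1-\eta)\tau)\ge V(X_1,\tau_-)\ge1-9\varepsilon\ge1-\eta$.

Lemma 5 therefore applies. Together with (15) and (16) it yields
$$H\ge\kappa(L-4\varepsilon\tau-\Gamma/\varepsilon)+(\theta_*R/2-c)\tau+(r-1)\Gamma,$$
which implies (14). $\square$

*Proof (of Theorem 2)* (i) We may assume $L\ge1$ and $a=1$. Take the constants of Proposition 1 and let $C_0>C$, so that $n>C$. Let $\tau_i$ be the random scale of $X_i/\sqrt{a_i}$. Let $w_i$ be the probability of the value that $\tau_i$ takes, and let $\varphi_i$ be the corresponding conditional characteristic function.

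Given the scales, choose $u$ so that the numbers
$$\lambda_i=\min\{1/C,\ ua_i/\tau_i\}$$
sum to one. Then $u\ge1$. At most $C$ of the $\lambda_i$ equal $1/C$, so $\sum\lambda_i\tau_i\ge u(1-C/C_0)$.

The sources remain independent given their scales. We apply Hölder's inequality on the Fourier side, as in [2], and then Proposition 1 with $\ell=1/\lambda_i$. With $b=R'u$ and $C_0$ large enough,
$$\Pr\{\|S\|^2\le\theta\mid\tau_1,\dots,\tau_n\}\le e^{b\theta/2}\prod_i\Big(E_G\big|\varphi_i(\sqrt{ba_i}\,G)\big|^{1/\lambda_i}\Big)^{\lambda_i}\le Cp^\kappa e^{-cu/2}\prod_iw_i^{-C\lambda_i}.$$

It remains to average over the scales. Let $A=16C/(c\varepsilon)$, and let $j\ge1$ be an integer. We use $x^t\le1+tx$ for $x>0$ and $0\le t\le1$. On the event $j\le u<j+1$ this gives
$$\prod_iw_i^{-C\lambda_i}=A^C\prod_i(Aw_i)^{-C\lambda_i}\le A^C\prod_i\Big(1+\frac{2Cja_i}{A\tau_iw_i}\Big).$$
The last factors are independent, and $E[1/(\tau_iw_i)]\le\sum_{\tau\in T}1/\tau\le2/\varepsilon$. Their product thus has expectation at most $e^{cj/4}$. Therefore
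$$\Pr\{\|S\|^2\le\theta\}\le CA^Cp^\kappa\sum_{j\ge1}e^{-cj/4}.$$
Enlarging $C_0$ once more proves (i).

(ii) Let the $X_i$ be uniform on the unit sphere of $\mathbb R^N$, and let $0<x<1$. The part of the sphere inside a ball of radius $\sqrt x$ lies on the boundary of a convex subset of that ball. By monotonicity of surface area, $X_i$ $(x,x^{(N-1)/2})$-evades $\{0\}$. If the bound in (i) holds, letting $n\to\infty$ and using the central limit theorem gives
$$\Pr\{\|G\|^2\le N\theta x\}\le C_0x^{\kappa(N-1)/2}.$$
Let $\psi(t)=t-1-\ln t$. For $\theta x<1$, Cramér's theorem shows that the left side is $e^{-N\psi(\theta x)/2+o(N)}$. Hence $\psi(\theta x)\ge\kappa\ln(1/x)$.

For $\kappa<1$ take $x=(1-\kappa)/\theta_*$. Then $\psi(\theta_*x)=\kappa\ln(1/x)$. Since $\psi$ is strictly decreasing on $(0,1)$, the bound fails for $\theta$ slightly above $\theta_*$, and hence for all $\theta>\theta_*$. The case $\kappa=1$ follows because $p\le p^{\kappa'}$ for $\kappa'<1$ and $\theta_*(\kappa')\to1/e$ as $\kappa'\to1$. $\square$

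### 3.5 Sums of Evasive Vectors

*Proof (of Corollary 1)* Let $C_0=C_0(1/3,1)$, which we may take to be at least $2$. If all $a_i\le a/C_0$, apply Theorem 2. Otherwise some $a_i>a/C_0$, and conditioning on the other sources gives $\Pr\{d(S,M)^2\le a/C_0\}\le p$. Take $c_1=\min\{1/3,1/C_0\}$ and $C_1=C_0$. $\square$

*Proof (of Corollary 2)* Let $\dim M=k$ and $0<u<\alpha_k$. Put
$$p=Ce^{-N\beta u^2},\qquad a_i=\alpha^{(i)}_{k+1}-u\sqrt{\beta/\beta_i},$$
so that $\sum a_i=\alpha_k-u$. We may assume $p<1$, since otherwise the claimed bounds are trivial.

Every translate of $M$ lies in a subspace of dimension $k+1$. Hence each $X_i$ with $a_i>0$ $(a_i,p)$-evades $M$. Condition on the remaining sources; omitting their indices can only increase $\sum a_i$.

Part (i) is now Corollary 1 with $t=c_1u$, and part (iii) is Theorem 2 with $t=\theta u$. Part (ii) follows from Theorem 1 with $t=\theta u$, using $3\sqrt L\le(1-\theta)L/2+9/(2-2\theta)$. $\square$

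## References

1. Anan'evskii, S.M., Miroshnikov, A.L.: Local estimations of Lévy concentration function in multidimensional and Hilbert space. Zap. Nauchn. Sem. LOMI **130**, 6–10 (1983)
2. Ball, K.: Cube slicing in $\mathbb R^n$. Proc. Am. Math. Soc. **97**, 465–473 (1986)
3. Beckner, W.: Inequalities in Fourier analysis. Ann. Math. **102**, 159–182 (1975)
4. Bobkov, S.G., Chistyakov, G.P.: Bounds for the maximum of the density of the sum of independent random variables. Zap. Nauchn. Sem. POMI **408**, 62–73 (2012)
5. Bobkov, S.G., Chistyakov, G.P.: Entropy power inequality for the Rényi entropy. IEEE Trans. Inf. Theory **61**, 708–714 (2015)
6. Bobkov, S.G., Götze, F.: Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal. **163**, 1–28 (1999)
7. Brascamp, H.J., Lieb, E.H.: Best constants in Young's inequality, its converse, and its generalization to more than three functions. Adv. Math. **20**, 151–173 (1976)
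8. Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. **23**, 532–569 (2013)
9. Geng, Y., Nair, C.: The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. IEEE Trans. Inf. Theory **60**, 2087–2104 (2014)
10. Guo, D., Shamai, S., Verdú, S.: Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory **51**, 1261–1282 (2005)
11. Juškevičius, T., Kurauskas, V.: Anticoncentration of random vectors via the strong perfect graph theorem. arXiv:2306.11904 (2023)
12. Kesten, H.: A sharper form of the Doeblin–Lévy–Kolmogorov–Rogozin inequality for concentration functions. Math. Scand. **25**, 133–144 (1969)
13. Madiman, M., Melbourne, J., Xu, P.: Rogozin's convolution inequality for locally compact groups. arXiv:1705.00642 (2017)
14. Maurer, A., Pontil, M., Baldassarre, L.: Lower bounds for sparse coding. In: Vovk, V., et al. (eds.) Measures of Complexity, Chap. 24. Springer (2015)
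15. Melbourne, J., Tkocz, T., Wyczesany, K.: A Rényi entropy interpretation of anti-concentration and noncentral sections of convex bodies. arXiv:2406.04200 (2024)
16. Siegel, G.: Upper bounds for the concentration function in a Hilbert space. Theory Probab. Appl. **26**, 328–343 (1982)
17. Verdú, S., Guo, D.: A simple proof of the entropy-power inequality. IEEE Trans. Inf. Theory **52**, 2165–2166 (2006)
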